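# Graph Reductions for Hypergraph Cuts at Positive Temperature

Claude

*Autonomous unpublished manuscript*

## Summary

Hypergraph s-t cut problems are often solved by replacing each hyperedge with a directed graph gadget. For cardinality-based splitting functions, a gadget that preserves minimum cuts exists exactly when the function is submodular. We ask when a gadget can preserve the whole *Gibbs distribution* over cuts. We prove that a splitting function has such a gadget at every temperature if and only if it is a nonnegative combination of all-or-nothing penalties on subsets of the hyperedge. This holds even though gadgets may be arbitrarily large and redesigned for each temperature, and it follows from a characterization for arbitrary set functions. We also show that strictly concave cardinality-based penalties can be modeled at all sufficiently low temperatures. In contrast, the local clustering penalty $\min\{|A|,|e\setminus A|,\delta\}$, with $\delta\ge2$ and $|e|\ge4$, cannot be modeled at any positive temperature, even by a limit of gadgets.

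| Penalty $w_2$ | Inverse temperatures $\beta>0$ at which a gadget exists |
|---|---|
| $1\le w_2\le 4/3$ | all |
| $4/3<w_2<2$ | all $\beta\ge2\rho$, and no $\beta<\rho/120$ |
| $w_2=2$ | none |

Table 1: Four-node hyperedges with penalty 1 for a 1-3 split and $w_2$ for a 2-2 split. Here $\rho=(3w_2-4)/(2-w_2)$. For minimum cuts, all three rows are graph reducible.

## Introduction

Lawler [2] reduced the hypergraph s-t cut problem to a directed graph problem under the all-or-nothing penalty, which charges the same amount for every way of cutting a hyperedge. Veldt, Benson, and Kleinberg [1] let the charge depend on the split. They proved that a cardinality-based penalty has a graph gadget if and only if it is submodular, and they applied these penalties to local clustering.

A minimum cut is a single clustering, and it does not say how firmly each node belongs to its side. A standard way to measure this is to give each cut $S$ probability proportional to $\exp(-\beta\,\mathbf{cut}(S))$, where $1/\beta$ is the temperature. The auxiliary nodes of a gadget are then summed over rather than optimized. We ask which splitting functions remain graph reducible as the temperature varies. Those that do so at every temperature turn out to be exactly the ones that Lawler's penalty already generates.

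The closest earlier work concerns approximate counting. Bulatov et al. [3] studied the functions expressible by such sums, which are the marginals of ferromagnetic Ising models with arbitrary fields. These functions are log-supermodular, and the converse holds up to arity three. McQuillan [3, 4] refuted the converse at arity four using a necessary condition on Fourier coefficients. Živný, Cohen, and Jeavons [6] had earlier proved the analogous separation for minimization. Exact descriptions are scarce: even for models without fields, Bulatov et al. [5] note that membership might be undecidable at a fixed arity above three. We know of no earlier characterization of the functions expressible at all temperatures, and we show that the Fourier condition does not give one.

Our proofs compare two independent samples and study where they disagree, a method of van den Berg [8] and Sheffield [9]. More specific borrowings are credited where they occur.

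## The Positive-Temperature Reduction Problem

Let $e$ be a hyperedge with $k$ nodes, and write $\bar A=e\setminus A$. A *splitting function* is a map $w:2^e\to\mathbb R_{\ge0}$ with $w(A)=w(\bar A)$ and $w(\emptyset)=0$. It is *cardinality-based* if $w(A)=w_{|A|}$. In that case it is submodular exactly when the *curvatures*
$$a_j=2w_j-w_{j-1}-w_{j+1}\qquad(0<j<k)$$
are nonnegative. An *all-or-nothing cut function* on $e$ has the form
$$\ell(A)=\sum_{T\subseteq e}c_T\,\mathbf 1[T\text{ meets both }A\text{ and }\bar A],\qquad c_T\ge0.$$

A *gadget* $G$ is a finite directed graph on $e\cup X\cup\{s,t\}$, with auxiliary nodes $X$ and edge weights in $[0,\infty]$. Define
$$Z_G(A)=\sum_{B\subseteq X}\exp\big(-\mathbf{cut}_G(\{s\}\cup A\cup B)\big).$$
For $0<\beta<\infty$, a function $f:2^e\to\mathbb R$ is *exactly $\beta$-reducible* if $\exp(-\beta f)=C\,Z_G$ for some gadget $G$ and constant $C>0$. It is *$\beta$-reducible* if $\exp(-\beta f)$ is a pointwise limit of such functions. The gadgets may depend on $\beta$, and their sizes may grow without bound.

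If every hyperedge is replaced by an exact gadget, the Gibbs distribution on s-t cuts of the resulting graph restricts to that of the hypergraph. This is a question of modeling power, and we make no claim about efficient sampling.

## Graph Reductions and Impossibility Results

Let $x$ be the indicator vector of $A$, and put $x_T=\prod_{i\in T}x_i$ and $\bar x_T=\prod_{i\in T}(1-x_i)$. Let $\mathcal P$ be the cone of functions
$$\text{affine}(x)+\sum_{T\subseteq e}(\gamma_Tx_T+\gamma'_T\bar x_T),\qquad\gamma_T,\gamma'_T\ge0.$$
This class goes back to Billionnet and Minoux [7] in pseudo-Boolean optimization. Our main result shows that it describes reducibility at all temperatures.

**Theorem 1.** *For any $f:2^e\to\mathbb R$, the following are equivalent.*

*(a) $f$ is exactly $\beta$-reducible for every $\beta>0$.*

*(b) $f$ is $\beta$-reducible for a sequence of values $\beta\to0$.*

*(c) $-f\in\mathcal P$.*

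*A splitting function satisfies these conditions if and only if it is an all-or-nothing cut function on $e$.*

Since $f$ is arbitrary, the theorem also applies to the cut function of an entire hypergraph, and so to reductions that do not proceed one hyperedge at a time. For splitting functions there is a quantitative version that does not depend on $k$.

**Theorem 2.** *If a splitting function $w$ is $\beta$-reducible, then some all-or-nothing cut function $\ell$ on $e$ satisfies, for every $A$,*
$$\frac{1-\exp(-2\beta w(A))}{2\beta}\le\ell(A)\le\frac{\exp(2\beta w(A))-1}{2\beta}.$$

For cardinality-based $w$, averaging over permutations turns Theorem 1 into a linear program with $k-1$ variables. The sequence $w_j$ must be a nonnegative combination of the sequences
$$\binom kr-\binom jr-\binom{k-j}r,\qquad 2\le r\le k,$$
whose curvatures are $\binom{j-1}{r-2}+\binom{k-j-1}{r-2}$.

This is strictly stronger than McQuillan's condition, which says that $F(A)F(\bar A)$ has nonnegative Fourier coefficients for every restriction $F$ of $\exp(-\beta w)$ to a subcube. Take $k=8$ and $a_j=(j-4)^2$. All differences of $-w$ of positive even order are nonnegative. On each subcube, the even part of $-w$ therefore has nonnegative nonconstant Fourier coefficients. Exponentiation preserves this, so the condition holds at every $\beta$. However, $a_4=0$ permits only generators with $r\ge6$. These all satisfy $a_2\ge5a_3$, and $w$ does not.

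At a fixed temperature, strictly concave penalties behave very differently from those with a linear stretch.

**Theorem 3.** *Let $w$ be a submodular cardinality-based splitting function.*

*(a) If $\beta a_j\ge4$ for all $0<j<k$, then $w$ is exactly $\beta$-reducible, using $k-1$ auxiliary nodes.*

*(b) If some $w_{j-1},w_j,w_{j+1}$ form a nonconstant arithmetic progression, then $w$ is not $\beta$-reducible for any $\beta>0$.*

For four nodes we locate the transition up to a constant factor.

**Theorem 4.** *Let $w$ be cardinality-based with $k=4$, $w_1=1$, and $4/3<w_2<2$, and let $\rho=(3w_2-4)/(2-w_2)$. Then $w$ is exactly $\beta$-reducible if $\beta\ge2\rho$, and it is not $\beta$-reducible if $\beta<\rho/120$.*

This is the middle row of Table 1. The first row consists of mixtures of the all-or-nothing and clique penalties, so Theorem 1 applies. The last row follows from Theorem 3(b).

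We do not determine the exact four-node transition. Theorem 3 also leaves open the low-temperature behavior of functions that have zero curvature on a constant middle stretch and nowhere else, unless they satisfy Theorem 1.

## Application to the Local Clustering Penalty

The experiments in [1] use $w(A)=\min\{|A|,|\bar A|,\delta\}$. For $\delta\ge2$ and $k\ge4$, its first three values are $0,1,2$. By Theorem 3(b), no gadget reproduces its Gibbs weights at any positive temperature. This does not affect its use in minimization.

The unavoidable error is bounded, but it does not vanish as the temperature falls. Say that $G$ has *distortion at most $D$* if, for some $C>0$,
$$\exp(-\beta w)\le C\,Z_G\le D\exp(-\beta w).$$

**Theorem 5.** *At every $\beta>0$, every submodular cardinality-based splitting function has a gadget of distortion at most $8$. For integer $\delta\ge2$, $k\ge2\delta+2$, and $\beta\ge1$, the penalty $\min\{|A|,|\bar A|,\delta\}$ has no gadget of distortion at most $1.02$.*

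## Proofs

### Closure models

Let $x_v$ indicate that $v$ is on the source side. An edge $u\to v$ of weight $c$ contributes the factor $\exp(cx_ux_v-cx_u)$, and edges at $s$ and $t$ supply any linear term in the exponent. Up to a constant, gadgets with finite weights therefore realize exactly the weights
$$\exp\Big(\sum J_{uv}x_ux_v+\sum h_vx_v\Big),\qquad J_{uv}\ge0,\ h_v\in\mathbb R.$$
For $\gamma>0$ we also have
$$\exp(\gamma x_T)=\sum_{z\in\{0,1\}}(\exp\gamma-1)^z\,\mathbf 1[z\le x_v\text{ for all }v\in T].\tag{1}$$

A *closure model* is a finite directed graph whose nodes include $e$. Each node has an activity $\lambda_v>0$, and some nodes outside $e$ may be pinned in or out. A *configuration* is a node set $S$ that respects the pins and has no outgoing edge. Its weight is $\prod_{v\in S}\lambda_v$. The model's function $Z(A)$ is a positive constant times the total weight of configurations with $S\cap e=A$.

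Applying (1) to each pair term turns a gadget with finite weights into a closure model with the same function. Infinite weights are limits of finite ones. We use two facts about these models.

**(F1)** The FKG inequality [11] states that on a finite distributive lattice with a log-supermodular probability measure, increasing functions have nonnegative covariance. It applies to configurations, because their weights are log-modular. It also applies to independent pairs $(S,S')$, ordered by inclusion in $S$ and *reverse* inclusion in $S'$, even after fixing any nodes in either copy. In this order, $S\setminus S'$ increases and $S'\setminus S$ decreases.

**(F2)** No edge joins $S\setminus S'$ to $S'\setminus S$, since it would leave $S$ or $S'$. So each connected component of $S\triangle S'$, with edge directions ignored, lies in one of these two sets.

### Proof of Theorem 1

Distances below are in the maximum norm.

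**Lemma 1.** *If the function $Z$ of a closure model satisfies $\|Z-1\|\le\eta$, then $\operatorname{dist}(Z,\mathcal P)=O(\eta^{3/2})$. The implied constant depends only on $k$.*

*Proof.* We use induction on $k$, the case $k=1$ being trivial. Since $1\in\mathcal P$, we may assume that $\eta$ is small in terms of $k$.

Write $e=\{0,1,\dots,n\}$. Draw independent configurations $S$ and $S'$ conditioned on $0\in S$ and $0\notin S'$. For $1\le i\le n$, let $\sigma_i=1$ if $i\in S$ and $\sigma_i=-1$ otherwise, and define $\sigma'_i$ likewise. A set subscript denotes a product. The law of $(\sigma,\sigma')$ is within $O(\eta)$ of uniform.

**Step 1: Explore the disagreement at node 0.** Start with node 0 revealed and $K=\{0\}$. While $K$ has an unrevealed neighbor, reveal the first such node in both copies, and add it to $K$ if the copies differ there. By (F2), the final $K$ is the component of $0$ in $S\setminus S'$. Given the history at any stage, the copies are independent, and each follows the model conditioned on its own revealed values.

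After $r$ steps, let
$$c_r=\sum_{i<j}\operatorname{Cov}(\sigma_i,\sigma_j\mid\text{history}),$$
and define $c'_r$ from $\sigma'$. Both are nonnegative by (F1). Also by (F1), the conditional mean of each $\sigma_i$ is increasing in the next bit revealed from $S$. The law of total covariance then gives $\mathbb E[c_{r+1}\mid\text{history}]\le c_r$, and likewise for $c'_r$.

Given the history, $c_{r+1}$ and $c'_{r+1}$ depend on independent bits. Hence the *product* $c_rc'_r$ is a supermartingale. (This product argument resembles Kitaev's bound for coin flipping, presented in [13].)

At the end, the copies agree on every revealed neighbor of an unrevealed node, so they have the same conditional law on the unrevealed nodes. Thus $c_r$ and $c'_r$ end at a common value $c$, and
$$\mathbb E c^2\le c_0c'_0=O(\eta^2).\tag{2}$$

**Step 2: Mixed moments are negligible.** Let $m_i$ and $m'_i$ be the final conditional means of $\sigma_i$ and $\sigma'_i$. We have $(m_i,m'_i)=(1,-1)$ if $i\in K$, and $m_i=m'_i$ otherwise. Therefore
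$$\Pr[i\in K]=\tfrac12\mathbb E(m_i-m'_i)=O(\eta),$$
$$\mathbb Em_i^2=\mathbb E\sigma_i\,\mathbb E\sigma'_i+2\Pr[i\in K]=O(\eta).$$
Put $M=\max_i|m_i|=\max_i|m'_i|$. By (2) and Hölder's inequality,
$$\mathbb E[cM]+\mathbb E[c^{3/2}]=O(\eta^{3/2}).\tag{3}$$

We next use an argument of Newman [12]. Both functions $\sum_{j\in R}\sigma_j\pm\sigma_R$ are increasing. Under the final conditional law, (F1) therefore gives $|\operatorname{Cov}(\sigma_i,\sigma_R)|\le\sum_{j\in R}\operatorname{Cov}(\sigma_i,\sigma_j)$. Induction on $|R|$ yields
$$\big|\mathbb E[\sigma_R\mid\text{history}]-m_R\big|\le c,\tag{4}$$
and the same holds for $\sigma'$.

For nonempty $R$ and $R'$, independence gives $\mathbb E[\sigma_R\sigma'_{R'}]=O(\eta^2)$. Conditioning on the history and using (2)–(4), we obtain
$$\mathbb E[m_Rm'_{R'}]=O(\eta^{3/2}).\tag{5}$$

**Step 3: The coefficients are almost nonnegative.** For $T\subseteq\{1,\dots,n\}$, define
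$$\alpha_T=\mathbb E\prod_{i\in T}m_i\prod_{j\notin T}(1-m_j),\qquad
\alpha'_T=\mathbb E\prod_{i\in T}(-m'_i)\prod_{j\notin T}(1+m'_j).$$

Suppose $|T|\ge2$. Fix $i\in T$, and put $Q=T\setminus\{i\}$ and
$$Y=(1+\sigma'_i)\prod_{j\notin T}(1-\sigma_j)(1+\sigma'_j).$$
Weighting by $Y$ only fixes some nodes in the two copies. Both $\sigma_i$ and $\mathbf 1[Q\subseteq K]$ are increasing, so (F1) gives
$$\mathbb E\big[Y\sigma_i\mathbf 1[Q\subseteq K]\big]\ge\frac{\mathbb E[Y\sigma_i]\;\mathbb E\big[Y\mathbf 1[Q\subseteq K]\big]}{\mathbb EY}\ge-O(\eta^2).$$
The last step holds because $\mathbb EY=1+O(\eta)$ and each factor in the numerator is $O(\eta)$.

Now $\mathbf 1[Q\subseteq K]=\prod_{j\in Q}(m_j-m'_j)/2\le M$. By (3) and (4), the left side above equals
$$\mathbb E\Big[m_i(1+m'_i)\prod_{j\in Q}\frac{m_j-m'_j}2\prod_{j\notin T}(1-m_j)(1+m'_j)\Big]+O(\eta^{3/2}).$$
Every monomial in this product contains $m_i$. Those that also contain a primed variable are negligible by (5), and the others contribute $2^{-|Q|}\alpha_T$. Hence $\alpha_T\ge-O(\eta^{3/2})$. Reversing all edges, complementing both configurations, and exchanging them gives the same bound for $\alpha'_T$.

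For $T=\{i\}$, expand the nonnegative quantity $(m_i-m'_i)\prod_{j\ne i}(1-m_j)(1+m'_j)$. By (5),
$$\alpha_{\{i\}}+\alpha'_{\{i\}}\ge-O(\eta^{3/2}).$$

**Step 4: Assemble $Z$.** Write the final conditional density of $(x_1,\dots,x_n)$ in $S$, relative to the uniform law, as $p+\kappa$, where
$$p(x)=\prod_i(1-m_i+2m_ix_i).$$
By (4), $\|\kappa\|=O(c)$. Define $p'$ and $\kappa'$ similarly from $S'$. Expanding the products gives
$$\mathbb Ep=\sum_T2^{|T|}\alpha_Tx_T,\qquad \mathbb Ep'=\sum_T2^{|T|}\alpha'_T\bar x_T.$$

If $M\le1/2$, none of $1,\dots,n$ has been revealed, so $\kappa=\kappa'$. Moreover, $(p+\kappa)/p$ is then the function of a closure model on $\{1,\dots,n\}$, since division by $p$ only changes activities and the overall constant. This function equals $1+\kappa+O(cM)$ and is within $O(c)$ of 1. By induction,
$$\operatorname{dist}(\kappa,\mathcal P)=O(c^{3/2}+cM).$$
By (3) and convexity, $h=\mathbb E\big[\kappa\,\mathbf 1[M\le1/2]\big]$ is within $O(\eta^{3/2})$ of $\mathcal P$. Histories with $M>1/2$ contribute only $O(\mathbb E[cM])$ to $\mathbb E\kappa$ and $\mathbb E\kappa'$.

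Finally, $Z(1,\cdot)$ and $Z(0,\cdot)$ are the densities $\mathbb E(p+\kappa)$ and $\mathbb E(p'+\kappa')$ multiplied by constants. Both the densities and the constants are $1+O(\eta)$. Thus
$$Z=\text{affine}(x_0)+h+\sum_T2^{|T|}\big(\alpha_Tx_{T\cup\{0\}}+\alpha'_T\bar x_{T\cup\{0\}}\big)+O(\eta^{3/2}).$$
The terms with $T=\emptyset$ are affine, and so is $x_{\{0,i\}}-\bar x_{\{0,i\}}$. Step 3 now proves the lemma. ∎

We can now prove Theorem 1. Clearly (a) implies (b). Under (b), Lemma 1 passes to limits and applies to $\exp(-\beta f)=1-\beta f+O(\beta^2)$. It gives $\operatorname{dist}(-f,\mathcal P)=O(\sqrt\beta)$. The cone is finitely generated and hence closed, so (c) follows.

Under (c), identity (1) realizes each factor $\exp(\beta\gamma_Tx_T)$ by an auxiliary node with infinite edges into $T$. The reversed construction handles $\bar x_T$, and edges at $s$ and $t$ handle the affine part. This gives (a).

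For a splitting function satisfying (c), average the representation over $A$ and $\bar A$. The affine part becomes constant, and $1-x_T-\bar x_T$ is the all-or-nothing penalty on a nonempty set $T$. Since $w(\emptyset)=0$, the remaining constant is zero. The converse is immediate. ∎

### Proof of Theorem 2

Call a function of a partition *increasing* if merging blocks never lowers it.

**Lemma 2.** *Let $F>0$ be a limit of functions $C\,Z_G$. There is a random partition $\Pi$ of $e$ with the following properties, where $U_A$ is the event that $A$ is a union of blocks.*

*(i) $\Pr[U_A]=F(A)F(\bar A)/\big(F(\emptyset)F(e)\big)$.*

*(ii) Increasing functions of $\Pi$ have nonnegative covariance.*

*(iii) If $\mathcal E$ is an increasing event of the restriction of $\Pi$ to $\bar T$, then $\Pr[T\in\Pi,\ \mathcal E]\le\Pr[T\in\Pi]\Pr[\mathcal E]$.*

Part (i) is a form of the surface tension identity of Aizenman, Harel, and Peled [10, Proposition 4.3]. Part (iii) is in the spirit of the disjoint-occurrence inequalities in [14].

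*Proof.* Laws on partitions of $e$ form a compact set, and the three properties pass to limits. So we may assume that $F$ comes from a closure model.

Let $P_A$ be the law of independent configurations with $S\cap e=A$ and $S'\cap e=\bar A$. Let $\Pi$ be the partition of $e$ induced by the components of $S\triangle S'$, and take $\Pr=P_e$. Under $P_e$, the partition is an increasing function of $S\setminus S'$. So (F1) gives (ii).

Now exchange the two configurations on every component that meets $\bar A$. On the endpoints of any edge, the two restrictions are either unchanged or exchanged, so the results are again configurations. The operation preserves $S\triangle S'$ and the product of the weights. By (F2), it is a bijection from the pairs of $P_e$ satisfying $U_A$ to all pairs of $P_A$. This proves (i). It also shows that the law of $\Pi$ given $U_A$ is its law under $P_A$.

Under $P_T$, the event that $T$ is a single block increases with $S\setminus S'$, while $\mathcal E$ increases with $S'\setminus S$. By (F1), their covariance is at most zero. Hence
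$$\Pr[T\in\Pi,\ \mathcal E]\le\Pr[T\in\Pi]\,\Pr[\mathcal E\mid U_T].$$
Since $U_T$ is decreasing, (ii) gives $\Pr[\mathcal E\mid U_T]\le\Pr[\mathcal E]$. ∎

Apply the lemma to $F=\exp(-\beta w)$, and define $\ell$ by $c_T=\Pr[T\in\Pi]/(2\beta)$. Fix $A$, and let $N$ count the blocks that it cuts. Then
$$\mathbb EN=2\beta\ell(A),\qquad q:=\Pr[N\ge1]=1-\exp(-2\beta w(A)).$$

For a set $T$ cut by $A$, apply (iii) to the event that $A$ cuts a block of the restriction of $\Pi$ to $\bar T$. This event has probability at most $q$, so
$$\Pr[T\in\Pi,\ N\ge2]\le q\Pr[T\in\Pi].$$
Summing over such $T$ gives $\mathbb E\big[N\mathbf 1[N\ge2]\big]\le q\,\mathbb EN$. Therefore $q\le\mathbb EN\le q+q\,\mathbb EN$, which yields $q\le\mathbb EN\le q/(1-q)$. This is the claim. ∎

### Proof of Theorem 3

**(a)** Write $j=|A|$. For each $b=1,\dots,k-1$, use one auxiliary node to contribute the factor $1+\exp(\tau_b(j-b))$, where $\tau_b\ge1$ is to be chosen. The logarithm of the product is
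$$\sum_b\tau_b\max\{j-b,0\}+r(j),\qquad r(j)=\sum_b\ln\big(1+\exp(-\tau_b|j-b|)\big).$$
A geometric series gives $0\le r(j)\le\ln2+1.2$. Also $r(j)\ge\ln2$ for $0<j<k$. Hence the second differences $\Delta^2r(j)=r(j-1)-2r(j)+r(j+1)$ lie in $[-4,3]$.

The continuous map $\tau\mapsto(\beta a_j-\Delta^2r(j))_j$ therefore sends the box $\prod_j[\beta a_j-3,\beta a_j+4]$ into itself. At a Brouwer fixed point, the logarithm of the product has the same second differences as $-\beta w_j$. Edges at $s$ and $t$ correct the remaining affine difference.

**(b)** We first derive an inequality for the partition of Lemma 2. Let $I_i$ indicate that $\{i\}$ is a block, and put
$$u_i=\mathbb EI_i,\qquad v_{ij}=\Pr[U_{\{i,j\}}],\qquad p=\mathbb E\prod_iI_i.$$
The $I_i$ are all decreasing, so by (ii) increasing functions of them have nonnegative covariance. In particular $p\ge\prod_iu_i$, and $I_1$ has nonnegative covariance with $\sum_{j>1}I_j-\prod_{j>1}I_j$.

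If every node other than 1 is a singleton, then so is node 1. Using also $\mathbb E[I_1I_j]\le v_{1j}$, we get
$$(1-u_1)p=\operatorname{Cov}\Big(I_1,\prod_{j>1}I_j\Big)\le\sum_{j>1}(v_{1j}-u_1u_j).\tag{6}$$

Now suppose that $w$ is $\beta$-reducible and has a nonconstant progression centered at $j$. By symmetry we may take $j<k/2$. Merge $j-1$ nodes with $s$ and another $j-1$ with $t$. After subtracting $w_{j-1}$, we obtain a $\beta$-reducible cardinality-based splitting function $w'$ with $w'_2=2w'_1>0$.

Its partition has $u_i=u:=\exp(-2\beta w'_1)\in(0,1)$ and $v_{ij}=u^2$. The right side of (6) is then zero and the left side is positive, a contradiction. ∎

On four nodes, $U_{\{1,2\}}$ contains both of the events $I_1I_2=1$ and $I_3I_4=1$. Thus $v_{12}\ge u_1u_2+u_3u_4-p$, and (6) gives
$$(1-u_1)(u_1u_2+u_3u_4-v_{12})\le\sum_{j=2}^4(v_{1j}-u_1u_j).\tag{7}$$

### Proof of Theorem 4

Put $d=2-w_2$, $a=\exp(-\beta)$, and $b=\exp(-\beta w_2)$.

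**Construction.** An undirected star with edge weights $-\ln r$ has
$$(Z_0,Z_1,Z_2)=(1+r^4,\ r+r^3,\ 2r^2).$$
Choose $r\in(0,1]$ with $Z_2/Z_1=b/a$. Then $Z_0/Z_2=2a^2/b^2-1$. By Theorem 1, an all-or-nothing gadget can multiply the weights of the two uncut configurations by any factor at least 1. So it suffices to have $2a^2/b^2-1\le1/b$. With $y=\beta d$, this condition reads
$$\exp(y)+\exp(-y-y\rho)\ge2.$$
It holds if $y\ge1$. It also holds if $y\ge\rho$, since the left side is at least $2+y^2-y\rho$. When $\beta\ge2\rho$, we have $y\ge\rho$ if $w_2\le3/2$, and $y\ge2(3w_2-4)\ge1$ otherwise.

**Lower bound.** Suppose that $w$ is $\beta$-reducible, and put $u=a^2$ and $v=b^2$.

For each nontrivial type of partition of four nodes, compare the fractions of 2-2 splits and of 1-3 splits that cut a block. They are $(2/3,1/2)$ for one pair, $(2/3,1)$ for two pairs, $(1,3/4)$ for a triple, and $(1,1)$ for a single block. Lemma 2(i) therefore gives $1-v\le\frac43(1-u)$, which is an instance of McQuillan's condition.

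It follows that $2\beta w_2-2\beta^2w_2^2\le\frac83\beta$, so $\beta\ge(3w_2-4)/12=\rho d/12$. This proves the claim when $d\ge1/10$.

For $d<1/10$ we use (7), which becomes $v/u^2\ge(5-2u)/(4-u)$. Taking logarithms,
$$2\beta d\ge\frac{1-u}5\ge\frac{2\beta}{5(1+2\beta)}.$$
Hence $1+2\beta\ge1/(5d)$, and so $\beta\ge1/(20d)\ge\rho/40$. ∎

### Proof of Theorem 5

**Upper bound.** We approximate a log-convex function by a sum of well-separated exponentials, an idea of Erdős and Kővári [15]. Let $\varphi$ be the convex piecewise linear interpolation of $-\beta w_j$ on $[0,k]$. We construct lines $L_0,L_1,\dots$ below $\varphi$, with increasing slopes, that touch it at integers $j_0<j_1<\cdots$.

Let $j_0=0$, and let $L_0$ extend the first piece of $\varphi$. Stop at $L_l$ if $\varphi-L_l\le\ln2$ throughout $[j_l,k]$. Otherwise, let $y>j_l$ be the point where this gap equals $\ln2$. Rotate $L_l$ counterclockwise about its point above $y$ until it touches $\varphi$. This gives $L_{l+1}$, touching at an integer $j_{l+1}>y$.

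Convexity gives $\max_lL_l\ge\varphi-\ln2$. It also gives $L_{l+1}-L_l\ge\ln2$ on $[j_{l+1},k]$ and $L_l-L_{l+1}\ge\ln2$ on $[0,j_l]$. Summing two geometric series,
$$\tfrac12\exp\varphi\le\sum_l\exp L_l\le4\exp\varphi.$$

To realize this sum, take auxiliary variables $z_1\ge z_2\ge\cdots$, ordered by infinite edges, with weight
$$\exp\Big(L_0(|A|)+\sum_{l\ge1}z_l\,(L_l-L_{l-1})(|A|)\Big).$$
The slopes increase, so all pair coefficients are nonnegative and this is a gadget.

**Lower bound.** Suppose that $G$ has distortion at most $1.02$. Merge $\delta-2$ nodes of $e$ with $s$, leave four free, and merge the rest with $t$. Up to an additive constant, the penalties on the four free nodes are $(0,1,2,2,2)$.

Put $u=\exp(-\beta)$ and $\theta=1.02^2$. By Lemma 2(i), we have $u/\theta\le u_i\le\theta u$ and $v_{ij}\le\theta u^2$. Dividing (7) by $u^2$ gives
$$(1-\theta u)(2\theta^{-2}-\theta)\le3(\theta-\theta^{-2}).$$
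For $\beta\ge1$, the left side exceeds $0.49$ and the right side is below $0.36$, a contradiction. ∎
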